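# Curvature Obstructs Accelerated Gossip: Optimal Consensus and Regret on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, a network with spectral gap $\gamma$ can average its data in $O(\gamma^{-1/2})$ rounds by using negative weights. We show that on curved spaces nothing can replace those weights. For every network and every number of rounds, we determine the best variance reduction that a consensus protocol can guarantee on Hadamard manifolds. It equals the mixing factor of the fastest Markov chain whose steps stay within communication range, and positive definite matrices are a worst case. In terms of the gap, the optimal factor after $N$ rounds is exactly $(1-\gamma)^N$, even with unlimited messages and computation. When the normalized curvature is at most $\zeta$, halving the disagreement takes $\Theta(\min\{\sqrt{\zeta/\gamma},1/\gamma\})$ rounds. A momentum method that also allows positive curvature attains this bound. As a consequence, the best regret bound independent of curvature and network size is $\Theta(\sqrt{T/\gamma})$, against $\Theta(\gamma^{-1/4}\sqrt T)$ in Euclidean space.

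## I. Introduction

Almost every decentralized algorithm contains a consensus step, which moves the agents toward the average of their variables. If the communication matrix has spectral gap $\gamma$, plain averaging halves the disagreement in $O(1/\gamma)$ rounds. In Euclidean space, Chebyshev acceleration lowers this to $O(\gamma^{-1/2})$, whatever the dimension and the number of agents. This square root underlies the optimal algorithms for decentralized offline [9] and online [10] optimization.

For manifold-valued variables, such as covariance matrices, the standard consensus steps run at the slower rate. Chen and Sun [2] proved that rate on Hadamard manifolds, and Sahinoglu and Shahrampour [1] extended it to positive curvature. The latter authors asked for lower bounds, and for optimal algorithms, in terms of curvature and network connectivity.

In this paper, we answer that question for the consensus step and derive the consequences for regret. There are two main difficulties.

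*(i) Lower Bound Challenge:* Euclidean lower bounds count the time that information needs to cross the network, and they stop at $\gamma^{-1/2}$. To go further, one must show that no protocol can exploit information that would suffice in flat space.

*(ii) Algorithmic Challenge:* Momentum extrapolates along geodesics. Negative curvature can then push the agents away from a comparator, and positive curvature makes the disagreement energy nonconvex.

Our contributions are as follows.

- For every network, we find the exact optimal performance of $N$-round consensus on Hadamard manifolds (Theorem III.1). A Fréchet mean with nonnegative weights is optimal among all protocols, already for large positive definite matrices.
- In the worst case over networks with a given gap, repeated local Fréchet averaging cannot be improved, even by a constant factor (Corollary III.2).
- Under bounded curvature, we determine how much acceleration survives (Theorems IV.1 and IV.2). The optimal method sends one point per round and needs no invariance assumption on its iterates.
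- We determine the minimax regret that is uniform in curvature and network size, and the curvature-free minimax regret of every vertex-transitive network (Theorems V.1 and V.2).

**Table I.** Bounds for $n$ agents and $T\ge1/\gamma$. The parameter $\zeta$ is defined in Assumption II.2.

| Reference | Geometry | Rounds to halve disagreement | Regret$/(LD)$ |
|---|---|---|---|
| [9], [10]* | Euclidean | $O(\gamma^{-1/2})$ | $O(\gamma^{-1/4}\sqrt{T\log n})$ |
| [2]* | Hadamard | $O(1/\gamma)$ | $O(n^{1/4}\sqrt{\zeta T/\gamma})$ |
| [1]* | Bounded curvature | $O(\mathrm{poly}(\zeta)/\gamma)$ | $O(n^{1/4}\mathrm{poly}(\zeta)\sqrt{T/\gamma})$ |
| [4] | Hadamard | – | $O(\gamma^{-1/4}\sqrt{T\log n})$ |
| **This paper** | Bounded curvature | $\Theta(\min\{\sqrt{\zeta/\gamma},1/\gamma\})$ | $O((\zeta/\gamma)^{1/4}\sqrt T)$ |
| **This paper** | Hadamard | $\Theta(1/\gamma)$ | $\Theta(\sqrt{T/\gamma})$ |

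*Regret under gradient feedback. In the other rows, each agent observes its whole local loss.

### A. Literature Review

**Fast Euclidean Averaging:** Xiao and Boyd [7] optimized averaging weights of arbitrary sign. Boyd, Diaconis and Xiao [8] studied the same problem with nonnegative weights, known as the fastest mixing Markov chain problem. We show that the second problem governs all protocols on Hadamard manifolds, including nonlinear ones. One step of our proof echoes the order barrier for monotone conservative difference schemes [16].

**Decentralized Riemannian Optimization:** Asymptotic convergence of intrinsic consensus was proved in [6], and linear rates in [1]–[3]. Curvature-free regret bounds appear in [5] for horospherically convex losses and in [4] for geodesically convex losses. Hu, Qiu and Xu [4] reach the accelerated network dependence, up to a factor $\sqrt{\log n}$, by gossiping entire loss functions. We show that, for regret averaged over agents, such a dependence on $n$ can be removed in flat space but not on general Hadamard manifolds.

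**Curvature and Acceleration:** Negative curvature obstructs accelerated *oracle* complexity [11]–[13]. Those bounds do not apply here, because our agents know their own data completely and compute for free. Our algorithm combines the momentum schedule of [14] with curvature-dependent friction, as in [15].

## II. Preliminaries

### A. Background on Riemannian Optimization

Let $\mathcal M$ be a complete Riemannian manifold with distance $d$, and let $\mathcal X\subseteq\mathcal M$ be closed and geodesically convex (g-convex). Write $\operatorname{avg}_i$ for $\frac1n\sum_{i=1}^n$. For $p\in\mathcal X^n$, define
$$\operatorname{Var}(p)=\min_{u\in\mathcal X}\operatorname{avg}_i d^2(p_i,u).$$
In the settings below, the minimizer is the unique Fréchet mean $\bar p$, and $\sum_i\mathrm{Log}_{\bar p}\,p_i=0$.

The Hadamard manifold $\mathbb P_k$ of $k\times k$ positive definite matrices has distance $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$. Inversion and the congruences $A\mapsto CAC^\top$ are isometries. The diagonal matrices form a flat, on which the logarithms of the entries are Euclidean coordinates. Throughout, $c$ denotes a positive universal constant.

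### B. Problem Formulation

**Network Model:** Agents $i$ and $j$ are neighbors if $w_{ij}>0$. Let $B_i$ be the set of agents within $N$ hops of $i$.

**Consensus Protocols:** An *$N$-round protocol* maps inputs $p\in\mathcal X^n$ to outputs $x\in\mathcal X^n$, where $x_i$ is a measurable function of $(p_j)_{j\in B_i}$ and of shared randomness. The protocol may depend on the network and on $\mathcal X$. Message length, memory and computation are unrestricted.

Agreement alone is trivial, since all agents could output a fixed point. We call a protocol *valid* if
$$\mathbb E\operatorname{avg}_i d^2(x_i,u)\le\operatorname{avg}_i d^2(p_i,u)\qquad\text{for all }p\in\mathcal X^n,\ u\in\mathcal X.\tag{1}$$
For a deterministic protocol on Euclidean space, this says that the average is preserved and the variance does not increase. It is also the property of the consensus step that makes the regret analysis of [1] telescope.

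We use two performance measures.

- The *contraction factor* is the least $\rho$ such that $\mathbb E\operatorname{Var}(x)\le\rho^2\operatorname{Var}(p)$ for all $p$. Its infimum over valid protocols is $\rho_N(\mathcal X)$.
- The *averaging error* is the least $\varepsilon$ such that $\mathbb E\operatorname{avg}_i d^2(x_i,\bar p)\le\varepsilon^2\operatorname{Var}(p)$ for all $p$. Its infimum over **all** protocols is $\varepsilon_N(\mathcal X)$.

**Regret Definition:** In round $t$, agent $i$ plays $x_{i,t}\in\mathcal X$, observes $f_{i,t}$, and communicates once with its neighbors. With $f_t=\operatorname{avg}_i f_{i,t}$, we use the regret of [1]:
$$\mathrm{Reg}_T=\sum_{t=1}^T\operatorname{avg}_i f_t(x_{i,t})-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).\tag{2}$$

### C. Technical Assumptions

**Assumption II.1.** There are $n\ge2$ agents. The matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, and its second singular value satisfies $1-\sigma_2(W)\ge\gamma>0$.

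**Assumption II.2.** The sectional curvature lies in $[K_{\min},\kappa]$ with $K_{\min}\le0\le\kappa$. The diameter of $\mathcal X$ is at most $D\le r_{\rm cx}/16$, where $r_{\rm cx}=\frac12\min\{r_{\rm inj},\pi/\sqrt\kappa\}$. The parameter $\zeta\ge1$ satisfies $D\sqrt{|K_{\min}|}\le\zeta$.

On a Hadamard manifold we take $\kappa=0$, so $r_{\rm cx}=\infty$ and $D$ is unrestricted.

**Assumption II.3.** The losses are g-convex and $L$-Lipschitz on $\mathcal X$, whose diameter is at most $D$.

Assumption II.1 holds throughout. We also need two groups of standard facts.

**Lemma II.4 (see [17]).** *On a Hadamard manifold, let $x$ be the Fréchet mean of points $p_j\in\mathcal X$ with probability weights $a_j$. Then $x\in\mathcal X$, and for every $u$,*
$$d^2(x,u)\le\sum_ja_j\big(d^2(p_j,u)-d^2(p_j,x)\big),\qquad d(x,u)\le\Big\|\sum_ja_j\mathrm{Log}_u\,p_j\Big\|.$$
*Moving every $p_j$ by at most $\delta$ moves $x$ by at most $\delta$.*

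Define $\psi(x,y)=\frac2\kappa\big(1-\cos(\sqrt\kappa\,d(x,y))\big)$, with $\psi=d^2$ when $\kappa=0$.

**Lemma II.5 (see [18], [19]).** *Under Assumption II.2, let $u\in\mathcal X$ and $d(x,u)\le2D$. Then $0.99\,d^2\le\psi\le d^2$ at $(x,u)$, and in either variable*
$$0.98\,I\preceq\tfrac12\mathrm{Hess}\,d^2\preceq3\zeta I,\qquad\mathrm{Hess}\,\psi\succeq(2-\kappa\psi)I.$$
*The map $\mathrm{Log}_u$ is $1.002$-Lipschitz on $\mathcal X$. On the ball of radius $2D$ about $u$, $\sqrt\psi$ is a metric, and*
$$\psi(x_1,x_3)+\psi(x_2,x_4)\le\psi(x_1,x_2)+\psi(x_2,x_3)+\psi(x_3,x_4)+\psi(x_4,x_1).$$

The first statements follow from Hessian and Rauch comparison, since $\kappa D^2\le0.01$. The last is the quadrilateral inequality of CAT(0) spaces. When $\kappa>0$, rescale so that $\kappa=1$. The ball is then CAT(1), and $\sqrt\psi$ is the distance in its Euclidean cone, which is CAT(0) [18, II.3.14].

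## III. The Optimal Variance Reduction of a Consensus Step

Let $J=\frac1n\mathbf 1\mathbf 1^\top$. Call a matrix $P$ *local* if $P_{ij}=0$ for $j\notin B_i$. Using the spectral norm, define
$$\mu_N=\min_{\substack{P\text{ local}\\ \text{doubly stochastic}}}\|P-J\|,\qquad\nu_N=\min_{\substack{P\text{ local}\\ \text{row stochastic}}}\|P-J\|.\tag{3}$$
Thus $\mu_N$ is the value of the fastest mixing Markov chain problem on the $N$-th power of the graph. Each matrix in (3) defines the protocol
$$x_i=\operatorname*{argmin}_{x\in\mathcal X}\sum_jP_{ij}\,d^2(x,p_j).\tag{4}$$

**Theorem III.1 (Optimality of Nonnegative Weights).** *Fix any network and any $N$. For every closed g-convex subset $\mathcal X$ of a Hadamard manifold,*
$$\rho_N(\mathcal X)\le\mu_N,\qquad\varepsilon_N(\mathcal X)\le\nu_N,$$
*and these bounds are achieved by (4). Both are sharp on positive definite matrices:*
$$\lim_{k\to\infty}\rho_N(\mathbb P_k)=\mu_N,\qquad\lim_{k\to\infty}\varepsilon_N(\mathbb P_k)=\nu_N.$$

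The mechanism is as follows. Suppose that all inputs lie near a common flat. An agent cannot be sure which flat this is, because another flat may pass close to every input it has seen and then diverge. It therefore cannot safely extrapolate beyond those inputs, which is what negative weights would do.

**Corollary III.2 (No Accelerated Gossip).** *Let $\gamma\in(0,1)$ and $N\ge1$. Taking suprema over $k$ and over networks with gap at least $\gamma$,*
$$\sup\rho_N(\mathbb P_k)=\sup\varepsilon_N(\mathbb P_k)=(1-\gamma)^N.$$

Repeating the one-round step (4) with $P=W$, as in [2], achieves this contraction factor. In Euclidean space, Chebyshev acceleration achieves $2e^{-N\sqrt\gamma}$ for both measures.

*Remark III.3 (A Small Example).* Curvature already matters on the star with four agents. The Euclidean step with edge weights $2/5$ has factor $3/5$, but it gives the center a negative self-weight. Nonnegativity limits the edge weights to $1/3$, so $\mu_1=2/3$.

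*Remark III.4 (Network Size).* The networks behind Corollary III.2 are large, and they must be. If $i$ and $j$ are $s$ hops apart, then $(W^t)_{ij}\le2e^{-s^2/2t}$ [20]. Take $t=\lceil2/\gamma\rceil$ and move the nonlocal entries of $W^t$ to the diagonal. This gives $\mu_N\le e^{-2}+4ne^{-N^2/2t}$, so $O(\sqrt{\log n/\gamma})$ rounds always halve the disagreement. The loss relative to Chebyshev acceleration is therefore at most $O(\sqrt{\log n})$. Appendix F shows that the hypercube attains this loss.

## IV. Accelerated Consensus under Bounded Curvature

The lower bound in Theorem III.1 uses inputs that are far apart. On a bounded domain, some extrapolation is safe.

> **Algorithm 1: Accelerated Riemannian Consensus**
>
> **Input:** $p\in\mathcal X^n$. Set $x_i^0=y_i^0=p_i$, $\widetilde W=(I+W)/2$, $r=9\zeta$ and $\beta_k=(k-1)/(k+r)$.
>
> **For** $k=1,\dots,N$, agent $i$ receives $x_j^{k-1}$ from its neighbors and computes:
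>
> 1. $G_i^k(\cdot)=\sum_j\widetilde w_{ij}\,\psi(\cdot,x_j^{k-1})$
> 2. $y_i^k=\operatorname{argmin}_{y\in\mathcal X}G_i^k(y)$
> 3. $\theta_i^k=1-\frac\kappa2G_i^k(y_i^{k-1})$
> 4. $x_i^k=\mathrm{Exp}_{y_i^k}\big(-\beta_k\theta_i^k\,\mathrm{Log}_{y_i^k}\,y_i^{k-1}\big)$
>
> **Output:** $y_i^N$.

The parameter $r$ supplies enough friction to offset negative curvature. The factor $\theta_i^k$ adds friction where neighbors disagree, which offsets positive curvature.

**Theorem IV.1 (Upper Bound).** *Under Assumption II.2, Algorithm 1 is valid and*
$$\operatorname{Var}(y^N)\le\frac{45\,\zeta}{\gamma N(N+9\zeta)}\operatorname{Var}(p).\tag{5}$$
*Its contraction factor is at most $1/2$ once $N\ge\min\{14\sqrt{\zeta/\gamma},\,20/\gamma\}$.*

Restarting the algorithm gives linear convergence. Its halving time is optimal for all values of $\zeta$ and $\gamma$.

**Theorem IV.2 (Lower Bound).** *For all $\gamma\in(0,1]$ and $\zeta\ge1$, there are a network and a ball in a Hadamard manifold, satisfying Assumptions II.1 and II.2, on which every valid protocol with contraction factor at most $1/2$ needs*
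$$N\ge c\min\{\sqrt{\zeta/\gamma},\,1/\gamma\}.$$

## V. Decentralized Online Riemannian Optimization: Minimax Regret

> **Algorithm 2: Blocked Proximal Online Learning**
>
> **Input:** a deterministic valid $N$-round protocol, a step size $\eta$, and a common initial point $p_i^1\in\mathcal X$.
>
> **For** each block $s$ of $N$ rounds, agent $i$ does the following:
>
> 1. Play $p_i^s$ throughout the block. Let $F_{i,s}$ be the sum of the local losses in the block.
> 2. Meanwhile, run the protocol on $p^s$ to obtain $q_i^s$.
> 3. Set $p_i^{s+1}=\operatorname{argmin}_{x\in\mathcal X}\{\eta F_{i,s}(x)+\frac12d^2(x,q_i^s)\}$.

This is a blocked form of the implicit method in [4].

**Theorem V.1 (Regret Upper Bound).** *Let Assumption II.3 hold, on a Hadamard manifold or under Assumption II.2. If the protocol has contraction factor at most $1/2$ and $\eta=D/(L\sqrt{10NT})$, then*
$$\mathrm{Reg}_T\le LD\sqrt{10NT}.$$
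*In particular, the regret is $O(LD\sqrt{T/\gamma})$ on every Hadamard manifold. Under Assumption II.2, it is $O(LD\sqrt T\min\{(\zeta/\gamma)^{1/4},\gamma^{-1/2}\})$.*

**Theorem V.2 (Regret Lower Bounds).** *Let $T\ge1$, $\gamma\in(0,1]$ and $\zeta\ge1$. In each case below, every randomized algorithm with unlimited messages suffers the stated expected regret on some fixed loss sequence.*

*(i) For some network with gap at least $\gamma$ and some compact g-convex set of positive definite matrices, the regret is at least $cLD\min\{T,\sqrt{T/\gamma}\}$.*

*(ii) For every vertex-transitive network and some such set, the regret is at least $cLD\min\{T,\sqrt{\tau T}\}$, where $\tau=\min\{N:\mu_N\le1/2\}$.*

*(iii) For some network and Hadamard domain satisfying Assumptions II.1 and II.2, the regret is at least*
$$cLD\min\Big\{T,\ \sqrt{T/\gamma},\ \gamma^{-1/4}\sqrt T+(\zeta T/\gamma)^{1/3}\Big\}.$$

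Since $\mathrm{Reg}_T\le LDT$ always holds, parts (i) and (ii) match Theorem V.1 up to universal constants. Part (iii) matches it when $\zeta=O(1)$ and when $\zeta\ge\sqrt{T/\gamma}$. Between these two regimes, our regret bounds leave a gap.

## VI. Conclusion

We determined the optimal consensus performance of every network on Hadamard manifolds, the optimal halving time under bounded curvature, and the curvature-free minimax regret. The worst cases involve high-dimensional manifolds and large networks. Natural next questions are the minimax regret at intermediate curvature, the best rate for a fixed matrix size, and whether Theorem IV.1 extends to the full range $D<r_{\rm cx}$.

## Appendix

### A. Proof of Theorem III.1: Upper Bounds and Duality

For protocol (4), Lemma II.4 gives $d(x_i,\bar p)\le\|\sum_jP_{ij}\mathrm{Log}_{\bar p}\,p_j\|$. These logarithms sum to zero, so
$$\operatorname{Var}(x)\le\operatorname{avg}_id^2(x_i,\bar p)\le\|P-J\|^2\operatorname{Var}(p).$$
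The lemma also gives $d^2(x_i,u)\le\sum_jP_{ij}d^2(p_j,u)$. This implies (1) when $P$ is doubly stochastic. For $P=W$, the variance bound is due to [2].

For the lower bounds, note that every row stochastic $P$ satisfies
$$\|P-J\|^2=\max\{\operatorname{tr}(P\Sigma P^\top):\ \Sigma\succeq0,\ \Sigma\mathbf 1=0,\ \operatorname{tr}\Sigma=1\}.$$
The objective is convex in $P$ and linear in $\Sigma$. By the minimax theorem, each of the two classes in (3) has a feasible $\Sigma^*$ with
$$\min_P\operatorname{tr}(P\Sigma^*P^\top)=\min_P\|P-J\|^2.\tag{6}$$

### B. Proof of Theorem III.1: Lower Bound on $\rho_N$

Suppose that for infinitely many $k$, some valid protocol on $\mathbb P_k$ has contraction factor at most $\rho$. We show that $\rho\ge\mu_N$. Write $\Pi=I-J$.

*Step 1: Monotone quantities.* Let $u_t=\operatorname{diag}(e^{-t},1,\dots,1)$. As $t\to\infty$, the largest eigenvalue of $u_t^{-1/2}Au_t^{-1/2}$ is $e^tA_{11}(1+o(1))$. The other eigenvalues stay bounded away from $0$ and $\infty$. Hence $d(A,u_t)-t\to\log A_{11}$, and the triangle inequality makes this convergence decreasing.

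It follows that $d^2(A,u_t)\ge t^2+2t\log A_{11}$, with equality up to $o(t)$. Substitute $u=u_t$ in (1), subtract $t^2$, divide by $2t$, and let $t\to\infty$. Moving the ray $u_t$ by congruences and inversion, we obtain, for every vector $w\ne0$,
$$\mathbb E\sum_i\log(w^\top x_i^{\pm1}w)\le\sum_j\log(w^\top p_j^{\pm1}w).\tag{7}$$

For vectors with $w^\top w'=1$, set
$$\Gamma(A)=\log(w^\top Aw)+\log(w'^\top A^{-1}w').$$
Then $\Gamma\ge0$ by Cauchy–Schwarz, and (7) gives $\mathbb E\sum_i\Gamma(x_i)\le\sum_j\Gamma(p_j)$.

*Step 2: Diagonal inputs.* Fix $\phi_1,\dots,\phi_k\in\mathbb R^n$ and $\lambda>0$. Let $p_j=\operatorname{diag}(e^{\lambda\phi_a(j)})_{a\le k}$.

For $w=w'=e_a$, the function $\Gamma$ vanishes on the inputs, hence almost surely on the outputs. The equality case of Cauchy–Schwarz makes $e_a$ an eigenvector of each $x_i$. So the outputs are diagonal.

Define $\chi_a(i)=\lambda^{-1}\mathbb E\log(x_i)_{aa}$. The two signs in (7) give the first relation below. The contraction property and Jensen's inequality give the second:
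$$\mathbf 1^\top\chi_a=\mathbf 1^\top\phi_a,\qquad\sum_a\|\Pi\chi_a\|^2\le\rho^2\sum_a\|\Pi\phi_a\|^2.\tag{8}$$

*Step 3: A second flat.* Fix an agent $i$, indices $a\ne a'$, and $\epsilon>0$. Let $U=I+\epsilon e_ae_{a'}^\top$. Replace $p_j$ by $Up_jU^\top$ for every $j\notin B_i$. This does not change $x_i$.

Take $w=e_a-\epsilon e_{a'}$ and $w'=e_a$. For diagonal $A$,
$$\Gamma(UAU^\top)=0,\qquad\Gamma(A)=\log(1+\epsilon^2A_{a'a'}/A_{aa}).$$
Choose $\epsilon^{-2}=\max_{j\in B_i}(p_j)_{a'a'}/(p_j)_{aa}$. Step 1, applied to the new input, gives $\mathbb E\Gamma(x_i)\le n\log2$. Therefore
$$\chi_{a'}(i)-\chi_a(i)\le\max_{j\in B_i}\big(\phi_{a'}(j)-\phi_a(j)\big)+\frac{n\log2}\lambda.\tag{9}$$
By (8), the vectors $\chi_a$ stay bounded as $\lambda\to\infty$. Passing to a limit point, we may keep (8) and drop the last term of (9).

*Step 4: Extracting a stochastic matrix.* Define $F:\mathbb R^n\to\mathbb R^n$ by
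$$F_i(\phi)=\min_a\Big[\chi_a(i)+\max_{j\in B_i}\big(\phi(j)-\phi_a(j)\big)\Big].$$
By (9), $F(\phi_a)=\chi_a$. The map $F$ is $\sqrt n$-Lipschitz. Almost everywhere, $\nabla F_i$ is a coordinate vector with index in $B_i$.

Fix $\Sigma\succ0$ and let $\mathcal G=\mathcal N(0,\Sigma)$. The mean Jacobian $P=\int DF\,d\mathcal G$ is local and row stochastic. Gaussian integration by parts gives
$$\int F(\phi)\,\phi^\top d\mathcal G=P\Sigma.$$
Thus $F(\phi)-P\phi$ is uncorrelated with $\phi$, and so $\|\Pi P\phi\|_{L^2(\mathcal G)}\le\|\Pi F\|_{L^2(\mathcal G)}$.

Now choose the $\phi_a$ so that their empirical measure tends to $\mathcal G$ in the Wasserstein-2 distance as $k\to\infty$. The Lipschitz constant of $F$ does not depend on $k$, so (8) yields
$$\|\mathbf 1^\top(F(\phi)-\phi)\|_{L^2(\mathcal G)}=o(1),\qquad\|\Pi F\|_{L^2(\mathcal G)}\le\rho\|\Pi\phi\|_{L^2(\mathcal G)}+o(1).$$
Correlating the first function with $\phi$ gives $(\mathbf 1^\top P-\mathbf 1^\top)\Sigma\to0$. Hence any limit point of the matrices $P$ is local and doubly stochastic, and it satisfies
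$$\operatorname{tr}(\Pi P\Sigma P^\top)\le\rho^2\operatorname{tr}(\Pi\Sigma).$$
Finally, take $\Sigma=\Sigma^*+\delta I$ and let $\delta\to0$. By (6), $\mu_N^2\le\rho^2$. ∎

### C. Proof of Theorem III.1: Lower Bound on $\varepsilon_N$

We use points $b_j$ of a Euclidean space, with mean $\bar b$, and unit vectors $h_i$ such that
$$\langle h_i,b_j\rangle\le0\qquad\text{for all }j\in B_i.\tag{10}$$

**Lemma A.1.** *Assume (10), and let $\delta>0$. For all large $k$, after multiplying the metric of $\mathbb P_k$ by a suitable constant, there is a random input with*
$$d(p_j,I)\le\|b_j\|+\delta,\qquad\operatorname{Var}(p)\le\operatorname{Var}(b)+\delta,$$
*on which every $N$-round protocol has $\mathbb E\,d(x_i,\bar p)\ge\langle h_i,\bar b\rangle-\delta$ for all $i$.*

*Proof.* Fix a typical sample $g_1,\dots,g_k$ of standard Gaussian vectors, ordered by increasing $\langle g_a,\bar b\rangle$. Let $A(b)=\operatorname{diag}(e^{\lambda\langle g_a,b\rangle/2})_{a\le k}$, and divide all distances by $\lambda\sqrt k$. For large $k$, the map $b\mapsto A(b)^2$ has distortion arbitrarily close to one.

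Let $U,V_1,\dots,V_n$ be upper triangular with unit diagonal. Their entries above the diagonal are independent and uniform on $[0,1]$. Set
$$p_j=\big(UA(b_j)V_j\big)\big(UA(b_j)V_j\big)^\top,\qquad\widehat p=UA(\bar b)^2U^\top.$$
For fixed $k$ and $\lambda\to\infty$, both $d(p_j,UA(b_j)^2U^\top)$ and $d(UU^\top,I)$ tend to zero uniformly. This proves the first two claims. By Lemma II.4, also $d(\bar p,\widehat p)\to0$.

Fix $i$ with $\alpha=\langle h_i,\bar b\rangle>\delta$. Take a large compact subset of the open half-space $\{g:\langle g,h_i\rangle>0\}$ and divide it into small cells. Pair the sample points $g_{a'}$ in each cell with the points $g_a$ in its mirror image across $h_i^\perp$. By the law of large numbers, only $o(k)$ of these points remain unpaired.

For each pair, $g_{a'}-g_a$ is within one cell diameter of $2\langle g_{a'},h_i\rangle h_i$. The Gaussian integral of $4\langle g,h_i\rangle^2$ over the half-space is $2$. Choose the compact set first, then a small $\eta>0$, then the cell size, and then $k$. Using (10), we can arrange that
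$$\langle g_{a'}-g_a,b_j\rangle\le\eta\quad(j\in B_i),\qquad t_{aa'}:=\langle g_{a'}-g_a,\bar b\rangle-2\eta>0,\qquad\frac2k\sum_{\rm pairs}t_{aa'}^2\ge(2\alpha-\delta)^2.$$
In particular, $a<a'$ in every pair.

Let $Y=I+e^{-\lambda\eta}\sum_{\rm pairs}e_ae_{a'}^\top$. Consider the transformation
$$\Theta:\qquad U\mapsto UY,\qquad V_j\mapsto A(b_j)^{-1}Y^{-1}A(b_j)V_j\quad(j\in B_i).$$
It leaves $p_j$ unchanged for $j\in B_i$, and hence leaves $x_i$ unchanged. It acts affinely on the random entries and preserves volume. It also tends to the identity as $\lambda\to\infty$, because the off-diagonal entries of the multiplying matrices have size at most $e^{-\lambda\eta/2}$.

On the other hand, $A(\bar b)^{-1}YA(\bar b)$ has one $2\times2$ block for each pair, with off-diagonal entry $e^{\lambda t_{aa'}/2}$. The singular values of this block are reciprocal, and the larger is at least that entry. So $\Theta$ moves $\widehat p$ by at least $(\frac2k\sum t_{aa'}^2)^{1/2}\ge2\alpha-\delta$.

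By the triangle inequality, the values of $d(x_i,\widehat p)$ before and after $\Theta$ sum to at least $2\alpha-\delta$. Integrate over the points of the unit cube whose image under $\Theta$ is also in the cube. This set has volume $1-o(1)$, so $2\,\mathbb E\,d(x_i,\widehat p)\ge(2\alpha-\delta)(1-o(1))$. Taking $\lambda$ large finishes the proof. ∎

Now take $\Sigma^*$ from (6) for the row stochastic class. Write $n\Sigma^*$ as the Gram matrix of vectors $v_j$. They have mean zero and variance one. Let $a_i$ be the distance from $0$ to $\operatorname{conv}\{v_j:j\in B_i\}$. The rows of $P$ can be optimized separately, so (6) says that $\operatorname{avg}_ia_i^2=\nu_N^2$.

Set $b_j=(v_j,H)$ with $H>0$. If $a_i>0$, choose a unit vector $z_i$ with $\langle z_i,v_j\rangle\ge a_i$ for $j\in B_i$, and let $h_i$ be the normalization of $(-z_i,a_i/H)$. If $a_i=0$, let $h_i=(0,-1)$. Then (10) holds, and for $a_i>0$,
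$$\langle h_i,\bar b\rangle=\frac{a_i}{\sqrt{1+a_i^2/H^2}}.\tag{11}$$
The averaging error is unchanged by scaling the metric. Apply Lemma A.1, then let $\delta\to0$ and $H\to\infty$. This gives $\liminf_k\varepsilon_N(\mathbb P_k)\ge\nu_N$. ∎

### D. Proof of Corollary III.2

Taking $P=W^N$ gives $\nu_N\le\mu_N\le(1-\gamma)^N$.

For the converse, take large integers $m$ and $q$, and let $l=\lceil\gamma m\rceil$. The agents are the strings over a $q$-letter alphabet whose positions are indexed by the $l$-element subsets of $\{1,\dots,m\}$. One step of $W$ picks $a\in\{1,\dots,m\}$ uniformly and resamples every position whose index contains $a$.

Thus $W$ is an average of $m$ commuting orthogonal projections. In a product eigenbasis, every nonconstant vector is annihilated by at least $l$ of them. Hence $\sigma_2(W)\le1-l/m\le1-\gamma$.

Two agents within $N$ hops agree on at least a fraction $\alpha=\binom{m-N}l/\binom ml$ of the positions, and $\alpha\to(1-\gamma)^N$ as $m\to\infty$. Encode each string by its normalized one-hot vector $v_i$, so that $\langle v_i,v_j\rangle$ is the fraction of agreement and $\langle v_i,\bar v\rangle=1/q$. For every local row stochastic $P$,
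$$\Big\langle v_i-\bar v,\ \sum_jP_{ij}(v_j-\bar v)\Big\rangle\ge\alpha-\frac1q.$$
Since $\|v_i-\bar v\|\le1$, we get $\nu_N\ge\alpha-1/q$. Let $m,q\to\infty$ and apply Theorem III.1. ∎

### E. Proof of Theorem IV.1

Every $y_i^k$ lies in $\mathcal X$, and every $x_i^k$ is within $2D$ of all points of $\mathcal X$. Hence Lemma II.5 applies and $0.98\le\theta_i^k\le1$. Define
$$E(y)=\frac1{4n}\sum_{i,j}w_{ij}\psi(y_i,y_j),\qquad\Phi(y,x)=\frac1n\sum_{i,j}\widetilde w_{ij}\psi(y_i,x_j).$$
Fix $u\in\mathcal X$ and let $s_i^k=d(y_i^k,y_i^{k-1})$. Write
$$E_k=E(y^k),\quad\Phi_k=\Phi(y^k,x^{k-1}),\quad S_k=\operatorname{avg}_i\theta_i^k(s_i^k)^2,\quad U_k=\operatorname{avg}_id^2(y_i^k,u).$$

*Step 1: Energy decrease.* Apply the quadrilateral inequality to $(y_i,x_i,y_j,x_j)$ and to $(y_i,y_j,x_j,x_i)$. Summing with weights $w_{ij}/(4n)$ gives
$$E(y)+E(x)\le\Phi(y,x)\le E(y)+E(x)+\operatorname{avg}_i\psi(y_i,x_i).\tag{12}$$
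On the segment from $y_i^{k+1}$ to $y_i^k$, the convex function $G_i^{k+1}$ is largest at $y_i^k$. Its Hessian on this segment is therefore at least $2\theta_i^{k+1}$. By minimality of $y_i^{k+1}$, we get $\Phi_{k+1}+S_{k+1}\le\Phi(y^k,x^k)$. Applying (12) to both sides yields
$$E_{k+1}+S_{k+1}\le E_k+\beta_k^2S_k\qquad(k\ge1).\tag{13}$$

Let $\omega_k=k(k-1+2r)/2$. Then $\omega_k-\omega_{k-1}=k+r-1$. Since $2\omega_k\le(k+r)^2$, we also have $\omega_{k-1}-\omega_k\beta_k^2\ge(r-\frac12)(k-1)$. Multiply (13) by $\omega_k$ and sum over $1\le k<N$:
$$\omega_NE_N+\omega_{N-1}S_N+(r-\tfrac12)\sum_{k=1}^{N-1}(k-1)S_k\le\sum_{k=1}^N(k+r-1)E_k.\tag{14}$$

*Step 2: Distance to the comparator.* We have $\mathrm{grad}_y\psi(y,x)=-2a\,\mathrm{Log}_yx$, where $1-\kappa d^2(x,y)/6\le a\le1$. Combining this with the lower Hessian bound for $d^2(\cdot,u)$ gives
$$\langle\mathrm{grad}_y\psi(y,x),\mathrm{Log}_yu\rangle\le d^2(x,u)-d^2(y,u)-\big(0.98-\tfrac23\kappa D^2\big)d^2(x,y).$$
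First-order optimality of $y_i^{k+1}$ therefore implies
$$0.97\,\Phi_{k+1}\le\operatorname{avg}_id^2(x_i^k,u)-U_{k+1}.\tag{15}$$

For $k\ge1$, let $\varphi(t)=d^2\big(\mathrm{Exp}_{y_i^k}(-t\,\mathrm{Log}_{y_i^k}y_i^{k-1}),u\big)$ on $[-1,1]$. Since $\varphi''\le6\zeta(s_i^k)^2$,
$$\varphi(\beta_k)\le\varphi(0)+\beta_k\big(\varphi(0)-\varphi(-1)\big)+6\zeta\beta_k(s_i^k)^2.$$
Since $|\varphi'|\le4D^2$ and $\sqrt\psi$ is a metric,
$$\varphi(\beta_k\theta_i^k)-\varphi(\beta_k)\le2\kappa D^2\beta_kG_i^k(y_i^{k-1})\le0.04\,\beta_k\big(G_i^k(y_i^k)+(s_i^k)^2\big).$$
Substituting into (15), we obtain
$$0.97\,\Phi_{k+1}\le U_k-U_{k+1}+\beta_k\big(U_k-U_{k-1}+0.04\,\Phi_k+7\zeta S_k\big).$$
For $k=0$, the same inequality holds without the last term. Multiply by $k+r$, sum over $0\le k<N$, and use $\Phi_k\ge E_k$:
$$0.93\sum_{k=1}^N(k+r-1)E_k\le r(U_0-U_N)+(N-1)(U_{N-1}-U_N)+7\zeta\sum_{k=1}^{N-1}(k-1)S_k.$$
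We have $0.93(r-\frac12)\ge7\zeta$, so (14) absorbs the last sum:
$$0.93\,(\omega_NE_N+\omega_{N-1}S_N)\le r(U_0-U_N)+(N-1)(U_{N-1}-U_N).\tag{16}$$

*Step 3: Validity and rate.* Inequality (16) gives $(N-1+r)U_N\le rU_0+(N-1)U_{N-1}$. By induction, $U_N\le U_0$, which is (1).

Next, $\sqrt{U_{N-1}}\le\sqrt{U_N}+\sqrt{S_N/0.98}$. Young's inequality then gives
$$(N-1)(U_{N-1}-U_N)\le rU_N+\frac{(N-1)(N-1+r)}{0.98\,r}S_N\le rU_N+0.93\,\omega_{N-1}S_N.$$
Taking $u=\bar p$ in (16), we get $0.93\,\omega_NE_N\le r\operatorname{Var}(p)$.

Finally, as in [1, Lemma III.1], apply the spectral gap inequality to the centered vectors $\mathrm{Log}_{\bar y}\,y_i$:
$$2\gamma\operatorname{Var}(y)\le\frac1n\sum_{i,j}w_{ij}\|\mathrm{Log}_{\bar y}\,y_i-\mathrm{Log}_{\bar y}\,y_j\|^2\le4.2\,E(y).$$
Since $\omega_N\ge N(N+r)/2$, this proves (5). ∎

### F. Proof of Theorem IV.2

*Step 1: The network.* Fix an integer $1\le m\le1/\gamma$, and suppose that $N\le\sqrt{m/\gamma}/64$. Let $\ell=2\lfloor(m\gamma)^{-1/2}\rfloor$, so that $N\le m\ell/64$. Let $W$ be the lazy simple random walk on the torus $\mathbb Z_\ell^m$. Its gap is $\sin^2(\pi/\ell)/m\ge4/(m\ell^2)\ge\gamma$. For $m=1/\gamma$, this network is the hypercube.

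For each agent $j$, define
$$v_j=m^{-1/2}\big(\cos(2\pi j_a/\ell),\sin(2\pi j_a/\ell)\big)_{a\le m},\qquad z_j=\operatorname{sgn}(v_j)/\sqrt{2m},$$
where the sign is taken entrywise. Both families sum to zero, since $\ell$ is even. Also $\|v_j\|=1$, $\|z_j\|\le1$ and $\langle z_i,v_i\rangle\ge1/\sqrt2$.

Moving $j$ by one hop changes $\langle z_i,v_j\rangle$ by at most $2\pi/(m\ell)$. So $\langle z_i,v_j\rangle\ge0.6$ for $j\in B_i$. Set
$$b_j=(v_j,0.6),\qquad h_i=\frac{(-z_i,1)}{\sqrt{1+\|z_i\|^2}}.$$
Then (10) holds, $\langle h_i,\bar b\rangle\ge0.42$, and $\langle h_i,h_{i'}\rangle\ge0$ for all $i,i'$. The set $\mathcal H$ of distinct vectors $h_i$ has at most $9^m$ elements.

*Step 2: The manifold.* Let $\lambda=1200m$. Equip $\mathbb R^{2m+1}\times\mathbb R^{\mathcal H}$ with the warped product metric (see [21])
$$\|db\|^2+\sum_{h\in\mathcal H}e^{2\lambda\langle h,b\rangle}d\xi_h^2.$$
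Translations of $b$, combined with rescalings and translations of the $\xi_h$, act transitively by isometries. So the metric is complete.

Let $\vartheta^h=e^{\lambda\langle h,b\rangle}d\xi_h$. Up to antisymmetry, the nonzero connection forms are $\omega^h_a=\lambda h_a\vartheta^h$, where $a$ indexes the coordinates of $b$. The nonzero curvature forms are
$$\Omega^h_a=-\lambda^2h_a\,\vartheta^h\wedge\langle h,db\rangle,\qquad\Omega^h_{h'}=-\lambda^2\langle h,h'\rangle\,\vartheta^h\wedge\vartheta^{h'}.$$
The curvature operator thus has eigenvalues $0$, $-\lambda^2$ and $-\lambda^2\langle h,h'\rangle$. We obtain a Hadamard manifold with curvature in $[-\lambda^2,0]$. Projection to $b$ is $1$-Lipschitz, and each slice with constant $\xi$ is a flat. Let $\mathcal X$ be the ball of radius $21$ about the origin.

*Step 3: The input.* Draw the $\xi_h$ independently and uniformly from $[0,\epsilon]$, where $\epsilon=0.01\cdot3^{-m}$. Let $p_j$ be the point $(b_j,\xi)$, with $\xi_h$ replaced by $0$ whenever $\langle h,b_j\rangle\le0$. Then
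$$d\big(p_j,(b_j,\xi)\big)\le0.01,\qquad\operatorname{Var}(p)\le1.01^2.$$
Each point $(b,\xi)$ is within $\|b\|+0.01$ of the origin, so all inputs lie in the ball of radius $2$. By (10), the output $x_i$ is independent of $\xi_{h_i}$.

Let $u=(b',\xi)\in\mathcal X$. Let $M_i$ be the minimum of $\langle h_i,b\rangle$ along the geodesic from $x_i$ to $u$. This geodesic has length at most $42$, so
$$|\xi_{h_i}(x_i)-\xi_{h_i}|\le42\,e^{-\lambda M_i}.$$
For every fixed real $t$, we have $\mathbb E\log(\epsilon/|t-\xi_{h_i}|)\le\log(2e)$. Hence
$$\mathbb EM_i\le\lambda^{-1}\log(84e/\epsilon)\le0.01.\tag{17}$$
Taking $b'=\bar b$ and using Lemma II.4, we find that every protocol satisfies
$$\mathbb E\,d(x_i,\bar p)\ge\langle h_i,\bar b\rangle-\mathbb EM_i-0.01\ge0.4.\tag{18}$$

*Step 4: Variance.* Now take $b'=(0,20.6)$. Let $v_i'$ be the first $2m$ coordinates of $x_i$. Let $(v'',t'')$ be the base coordinates of a point attaining $M_i$. Then
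$$d(x_i,u)\ge\|v_i'-v''\|+20.6-t''\ge20.6-\langle z_i,v_i'\rangle-\sqrt{1+\|z_i\|^2}\,M_i.$$
Validity gives $\mathbb E\operatorname{avg}_id(x_i,u)\le\sqrt{401}+0.01\le20.035$. Together with (17), this yields $\mathbb E\operatorname{avg}_i\langle z_i,v_i'\rangle\ge0.55$.

Since $\sum_iz_i=0$ and $\|z_i\|\le1$, we have $\operatorname{avg}_i\langle z_i,v_i'\rangle\le\sqrt{\operatorname{Var}(x)}$. The contraction factor is therefore at least $0.55/1.01>1/2$.

*Step 5: Parameters.* This instance has $D\sqrt{|K_{\min}|}=C_0m$, where $C_0=50400$. If $\zeta\ge C_0$, choosing $m=\lfloor\min\{\zeta/C_0,1/\gamma\}\rfloor$ proves the theorem.

If $\zeta<C_0$, use the ring ($m=1$) and $\mathcal X=[-1,1]$. Give input $1$ to one half of the ring and $-1$ to the other half. A valid protocol leaves constant inputs unchanged, so all but $4N\le\ell/16$ agents keep their values. Then $\operatorname{Var}(x)\ge15/16$, which forces $N>\gamma^{-1/2}/64$. ∎

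### G. Proof of Theorem V.1

Optimality of $p_i^{s+1}$ and convexity of $d^2(\cdot,u)$ give, for every $u\in\mathcal X$,
$$2\eta\big(F_{i,s}(p_i^{s+1})-F_{i,s}(u)\big)\le-2\big\langle\mathrm{Log}_{p_i^{s+1}}q_i^s,\mathrm{Log}_{p_i^{s+1}}u\big\rangle\le d^2(q_i^s,u)-d^2(p_i^{s+1},u).$$
By validity, the average over agents telescopes:
$$\sum_s\operatorname{avg}_i\big(F_{i,s}(p_i^{s+1})-F_{i,s}(u)\big)\le\frac{D^2}{2\eta}.$$

Taking $u=q_i^s$ in the optimality condition gives $d(p_i^{s+1},q_i^s)\le\eta NL$. Hence
$$\sqrt{\operatorname{Var}(p^{s+1})}\le\tfrac12\sqrt{\operatorname{Var}(p^s)}+\eta NL,$$
and so $\sqrt{\operatorname{Var}(p^s)}\le2\eta NL$ for all $s$. Validity at $u=\bar p^s$ gives $\operatorname{avg}_id(q_i^s,\bar p^s)\le2\eta NL$. By the triangle inequality,
$$\operatorname{avg}_i\operatorname{avg}_jd(p_j^s,p_i^{s+1})\le5\eta NL.$$
Lipschitz continuity now yields $\mathrm{Reg}_T\le D^2/(2\eta)+5\eta NL^2T$, which is the claimed bound.

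For the two special cases, use $\lceil1/\gamma\rceil$ repetitions of (4) with $P=W$, and Algorithm 1, respectively. ∎

### H. Proof of Theorem V.2

Call a random input *hard for $N$ rounds* if it lies in a fixed ball $\mathcal X_0$ of radius $2$ in a Hadamard manifold, and every $N$-round protocol on $\mathcal X_0$ has $\mathbb E\,d(x_i,\bar p)\ge0.4$ for all $i$.

Given such an input, divide time into $Q=\lceil T/(N+1)\rceil$ blocks of length at most $N+1$, and let $\mathcal X=\mathcal X_0^Q$. In block $q$, draw an independent copy $p^{(q)}$ of the input and use the losses
$$f_{j,t}(x)=d^2\big(x^{(q)},p_j^{(q)}\big).$$
Here $L=8$ and $D=4\sqrt Q$. During block $q$, agent $i$ can use $p_j^{(q)}$ only for $j\in B_i$. Compare with the point $(\bar p^{(1)},\dots,\bar p^{(Q)})$. By Lemma II.4, every round contributes at least $0.16$ to the expected regret. Thus
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{LDT}{200\sqrt Q}\ge cLD\min\{T,\sqrt{(N+1)T}\}.\tag{19}$$
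Some fixed loss sequence attains this bound. The ratio $\mathrm{Reg}_T/(LD)$ is invariant under scaling the metric or the losses.

*Part (i).* Apply Lemma A.1 with $\delta=0.02$ to the vectors of Appendix F, taking $m=\lfloor1/\gamma\rfloor$ and $N=\lfloor\sqrt{m/\gamma}/64\rfloor$. This gives a hard input. The product $\mathbb P_k^Q$ is the g-convex set of block diagonal matrices in $\mathbb P_{kQ}$. So (19) proves the claim.

*Part (ii).* Let $N=\tau-1$. Averaging a row stochastic matrix over the automorphisms of the network makes it doubly stochastic and does not increase $\|P-J\|$. Hence $\nu_N=\mu_N>1/2$.

By concavity, the matrix $\Sigma^*$ in (6) can also be averaged over automorphisms. In Appendix C we then have $\|v_j\|=1$ and $a_i=\nu_N$ for all agents. With $H=1$, equation (11) gives $\langle h_i,\bar b\rangle>0.44$. Lemma A.1 provides a hard input, and (19) proves the claim.

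*Part (iii).* We first recall the flat argument, in the style of [10]. Use the ring of Appendix F, $N=\lfloor\gamma^{-1/2}/64\rfloor$ and $\mathcal X=[-1,1]^Q$. In block $q$, one half of the ring receives the loss $|x^{(q)}-s_q|$ with a random sign $s_q$. The other half receives zero. At least a quarter of the agents cannot learn $s_q$ during the block, so the expected regret is at least $T/8$. Since $L=1$ and $D=2\sqrt Q$,
$$\mathbb E\,\mathrm{Reg}_T\ge cLD\min\{T,\gamma^{-1/4}\sqrt T\}.\tag{20}$$

Next, for a small universal constant $c_1$, let
$$m_*=\min\Big\{\frac1\gamma,\ \gamma T^2,\ c_1\Big(\frac{\zeta^4}{\gamma T^2}\Big)^{1/3}\Big\}.$$
Up to constants, $\sqrt T(m_*/\gamma)^{1/4}$ equals $\min\{\sqrt{T/\gamma},\,T,\,(\zeta T/\gamma)^{1/3}\}$. If $m_*<1$, this quantity is already covered by (20).

Otherwise, let $m=\lfloor m_*\rfloor$ and $N=\lfloor\sqrt{m/\gamma}/64\rfloor$. By (18), the input of Appendix F is hard. We have $Q\le65T\sqrt{\gamma/m}$, so the product manifold satisfies
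$$D^2|K_{\min}|=16Q\lambda^2\le65\cdot4800^2\,m^{3/2}T\sqrt\gamma\le\zeta^2$$
when $c_1$ is small enough. Inequality (19) gives regret at least $cLD\sqrt T(m_*/\gamma)^{1/4}$. Choosing the harder of this instance and the flat one completes the proof. ∎
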